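# Conditional Counterfactual Mean Embeddings: Attainable Doubly Robust Rates and Minimax Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Anancharoenkij and Ponnoprat bounded the risk of doubly robust estimators of the *conditional counterfactual mean embedding* (CCME) by a regression error plus the smaller of two nuisance errors, and left lower bounds open. We determine, up to one logarithmic factor, every bound in terms of the two nuisance errors that some estimator can satisfy. The characterization holds for every bounded continuous kernel and every symmetric convex model of bounded conditional densities, with a known covariate law. It gives the minimax risk at each level of nuisance error, and shows that in general no estimator is minimax at all levels. In their Sobolev model, with an unknown covariate law, we find the exact minimax rate, which a norm-constrained Ridge Regression estimator attains. We also show that the Deep Feature and Neural-Kernel estimators attain the optimal regression rate up to logarithms, whatever the outcome dimension.

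## 1 Introduction

A treatment can change the shape of an outcome distribution, and can do so differently across subpopulations. The CCME $\mu(v)=\mathbb E[\phi(Y^1)\mid V=v]$ records these changes as a function with values in a reproducing kernel Hilbert space. Estimating it from observational data involves two nuisance functions: a propensity score and an outcome embedding.

Anancharoenkij and Ponnoprat [AP26] regress a doubly robust pseudo-outcome on $V$. If the nuisance estimates have $L^2$ errors $\delta_\pi$ and $\delta_\mu$, their main theorem gives
$$
\mathbb E\|\widehat\mu-\mu\|_2^2\lesssim(\text{second-stage risk})+\min\{\delta_\pi^2,\delta_\mu^2\}.\tag{1}
$$
They obtain the product $\delta_\pi^2\delta_\mu^2$ only under a moment comparison condition on the nuisance errors. We ask which functions of $(\delta_\pi,\delta_\mu)$ can replace the right-hand side of (1).

**Contribution.** Let $r$ be the Sobolev smoothness in $v$, $d$ the dimension of $V$, and $\gamma=2r/(2r+d)$.

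1. **All Attainable Rates.** For a symmetric convex model, a rate is attainable up to a logarithm if and only if it satisfies two geometric conditions (Theorems 1 and 2). The estimator is not told the nuisance errors.
2. **The Exact Rate in the Sobolev Model.** The Ridge Regression estimator with a norm constraint has risk of order $n^{-\gamma}+\min\{\delta_\pi^2,\delta_\mu^2,(\delta_\pi\delta_\mu)^{2\gamma}\}$. This is minimax whenever $\delta_\mu^2\ge n^{-\gamma}$ (Theorem 3).
3. **Optimal Regression Rates for the Neural Estimators.** With a wide last hidden layer, both neural estimators have regression error $n^{-\gamma}$ up to logarithms (Theorem 4). Here $\gamma>1/2$, whereas the Deep Feature exponent in [AP26] is below $1/4$.

Related work is discussed in Appendix A.

## 2 Background and Notations

### 2.1 Problem Setup

An observation is $Z=(X,A,Y)$ with $Y=AY^1+(1-A)Y^0$, and $V=\eta(X)\in\mathcal V\subset\mathbb R^d$ for a known map $\eta$. All sample spaces are Borel subsets of Euclidean spaces. The kernel $k_{\mathcal Y}$ has RKHS $\mathcal H$ and feature map $\phi$. The nuisance functions are $\pi(x)=P(A=1\mid X=x)$ and $\mu_0(x)=\mathbb E[\phi(Y)\mid X=x,A=1]$.

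Estimates $\widehat\pi,\widehat\mu_0$ are computed on one fold $\mathcal D_0$. We condition on $\mathcal D_0$ throughout, and observe a second fold of $n\ge2$ independent copies of $Z$. The following are the hypotheses of [AP26, Theorem 1], with the kernel normalized.

**Assumption 1.** We have $Y^a\perp A\mid X$ for $a=0,1$, and $\pi,\widehat\pi\in[\varepsilon,1-\varepsilon]$. The kernel is continuous with $k_{\mathcal Y}(y,y)\le1$, and $\widehat\mu_0$ is bounded.

A law *meets the budget* $\delta=(\delta_\pi,\delta_\mu)$ if
$$
\mathbb E(\widehat\pi(X)-\pi(X))^2\le\delta_\pi^2,\qquad \mathbb E\|\widehat\mu_0(X)-\mu_0(X)\|^2\le\delta_\mu^2 .
$$
We write $\|\cdot\|_p$ for the norm of $L^p(P_V;\mathcal H)$. The symbols $\mathbb E_n$, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ denote the empirical mean, norm and inner product.

### 2.2 The Model for the Target Estimand

Fix a probability measure $\nu$ on $\mathcal Y$. Let $m=P_V\otimes\nu$, with $L^2$ norm $\|\cdot\|_m$, and define
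$$
\Phi q(v)=\int\phi(y)\,q(v,y)\,\nu(dy),\qquad\text{so that}\quad\|\Phi q\|_2\le\|q\|_m .
$$
If $\mathfrak p^1(y|v)$ is the $\nu$-density of $Y^1$ given $V=v$, then $\mu=\Phi\mathfrak p^1$.

Fix $B\ge2$, a center $\mathfrak p^\circ$, and a convex set $\mathcal Q=-\mathcal Q$ of measurable functions with $|q|\le B$ and $\int q(v,y)\,\nu(dy)=0$.

**Assumption 2.** Given $X=x$, the outcome $Y^1$ has a $\nu$-density $p_0(\cdot|x)\le B$. Moreover, $\mathfrak p^1\in\mathfrak p^\circ+\mathcal Q$.

Any seminorm ball defines such a model, including Sobolev, Besov, additive, RKHS and $\ell^1$ balls. No smoothness is imposed on the nuisance functions.

Let $\mathcal P(\delta)$ be the set of laws that satisfy Assumptions 1 and 2, meet $\delta$, and have the given marginal $P_V$. Let $\mathcal P(\delta;P_X)$ be the subset with a given covariate law.

The lower bounds need a continuous confounder and a first stage in the interior of the model.

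**Assumption 3.** Under $P_X$, some function $U(X)$ is uniform on $[0,1]$ and independent of $V$. We have $\widehat\pi\in[2\varepsilon,1-2\varepsilon]$. The estimate $\widehat\mu_0(x)$ is the embedding of a density $\widehat p_0(\cdot|x)\in[\frac12,B-\frac12]$, and $\mathbb E[\widehat p_0(\cdot|X)\mid V]\in\mathfrak p^\circ+\frac12\mathcal Q$.

## 3 Identification of CCME up to a Bias Set

The pseudo-outcome of [AP26] is
$$
\widehat\xi(Z)=\frac{A}{\widehat\pi(X)}(\phi(Y)-\widehat\mu_0(X))+\widehat\mu_0(X).
$$
Its regression on $V$ is $\mu+b$, where $b(V)=\mathbb E[(1-\pi/\widehat\pi)(\widehat\mu_0-\mu_0)\mid V]$. Boundedness and the Cauchy–Schwarz inequality give
$$
\|b\|_1\lesssim\delta_\pi\delta_\mu,\qquad\|b\|_2\lesssim\min\{\delta_\pi,\delta_\mu\},\qquad\|b\|_\infty\lesssim1.\tag{2}
$$
The bound (1) uses the middle inequality. For matching bounds we need the full set of possible biases, at the level of densities.

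**Definition 1.** The *bias set* $\mathcal B(\delta)$ consists of the measurable functions $\beta(v,y)$ with $\int\beta(v,y)\,\nu(dy)=0$ for which some measurable $s:\mathcal V\to[0,1]$ satisfies
$$
\beta(v,y)^2\le s(v),\qquad\mathbb E\,s(V)\le\delta_\pi^2,\qquad\mathbb E\frac{\|\Phi\beta(V)\|^2}{s(V)}\le\delta_\mu^2\qquad(0/0=0).
$$

This set is symmetric. It is convex because $(x,s)\mapsto\|x\|^2/s$ is convex. It also satisfies
$$
\|\Phi\beta\|_1\le\delta_\pi\delta_\mu,\qquad\|\Phi\beta\|_2\le\min\{\delta_\pi,\delta_\mu\},\qquad\mathcal B(2\delta)\subset4\mathcal B(\delta).\tag{3}
$$
The inclusion follows by replacing $(\beta,s)$ with $(\beta/4,s/4)$.

We next build a pseudo-outcome for densities. Take a sequence of $\nu$-densities bounded by $B$ whose embeddings are dense among the embeddings of all such densities. Let $\check p(\cdot|x)$ be the first one whose embedding minimizes the distance to $\widehat\mu_0(x)$ up to $1/n$.

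Given $Z$, draw independently $Y'\sim\check p(\cdot|X)$ and $J\sim\mathrm{Bernoulli}(\varepsilon A/\widehat\pi(X))$. Put $\bar Y=Y$ if $J=1$, and $\bar Y=\star$ otherwise. The *reduced observation* is $O=(V,\bar Y,Y')$. For $w\in L^2(m)$, with $w(v,\star)=0$, set
$$
\xi_w(O)=\frac J\varepsilon\,w(V,\bar Y)+\Big(1-\frac J\varepsilon\Big)w(V,Y').
$$

Under Assumption 3, let $c_0=\varepsilon/(4B)$ and $\mu_\circ=\mathbb E[\widehat\mu_0(X)\mid V]$. Let $\bar P_g$ be the law with covariates $P_X$, propensity score $\widehat\pi$, treated density $\widehat p_0+c_0g$, and control outcome law $\nu$.

**Proposition 1.**

(a) *Let $P\in\mathcal P(\delta)$ with $\delta_\mu\ge1/n$. There is $\beta_P\in(3B/\varepsilon)\mathcal B(\delta)$ such that, for all $w\in L^2(m)$,*
$$
\mathbb E\xi_w(O)=\langle w,\mathfrak p^1+\beta_P\rangle_m,\qquad\mathbb E\xi_w(O)^2\le4B\varepsilon^{-2}\|w\|_m^2 .
$$

(b) *Let Assumption 3 hold, $\beta\in\mathcal B(\delta)$, and $q\in\mathcal Q$ with $\|\Phi q\|_2\le\delta_\mu$. Then $\bar P_{q+\beta}^{\,n}$ is a total variation limit of mixtures of products $P^n$ with $P\in\mathcal P(\delta;P_X)$. Each of these $P$ has CCME $\mu_\circ+c_0\Phi q$ and bias $b=c_0\Phi\beta$.*

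Thus, up to constants, every bias lies in $\mathcal B(\delta)$, and every element of $\mathcal B(\delta)$ can be hidden from all estimators. The proof is in Appendix B.

## 4 The Meta-Estimator

Fix a set of budgets $\Delta\subset[1/n,n]^2$ and a desired rate $\Psi:\Delta\to[0,\infty)$.

**Stage 1: Nuisance Estimation.** Fit $\widehat\pi$ and $\widehat\mu_0$ on $\mathcal D_0$ by any method.

**Stage 2: Minimax Regression.** Form $O_1,\dots,O_n$. Among the rules $T(O_1,\dots,O_n)$ with values in the unit ball of $L^2(P_V;\mathcal H)$, let $\widehat\mu_\Psi$ minimize
$$
\sup_{\delta\in\Delta}\ \sup_{P\in\mathcal P(\delta)}\frac{\mathbb E_P\|T-\mu_P\|_2^2}{\Psi(\delta)+1/n}.
$$
A minimizer exists (Appendix C). It uses $P_V$, but does not know which budget holds. We use it to locate the statistical limits and do not claim that it is efficiently computable.

## 5 Three Practical Estimators

These estimators use neither $P_V$ nor the nuisance errors.

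### 5.1 Ridge Regression Estimator

Let $k_{\mathcal V}$ be a translation-invariant kernel whose Fourier transform is of order $(1+\|\omega\|^2)^{-r}$, so that its RKHS is $W^{r,2}(\mathcal V)$. Let $\|\cdot\|_\Gamma$ be the associated $\mathcal H$-valued RKHS norm. For a constant $R_\Gamma$, define
$$
\widehat\mu_{\mathrm{RR}}=\arg\min_{\|f\|_\Gamma\le R_\Gamma}\ \|f-\widehat\xi\|_n^2+n^{-\gamma}\|f\|_\Gamma^2 .
$$
This is the ridge estimator of [AP26], with its penalty increased if necessary until the constraint holds.

### 5.2 Deep Feature and Neural-Kernel Estimators

Let $\psi_\theta:\mathcal V\to\mathbb R^M$ be a fully connected ReLU network. It has $\lceil C_0\log n\rceil$ hidden layers of width $\lceil C_0\log n\rceil$, then one hidden layer of width $N=\lceil C_0n^{1-\gamma}\rceil$, then a linear output layer. This replaces the comparable widths required in [AP26]. The objectives, which [AP26] adapt from [X+21] and [SFS24], are unchanged. As in [AP26], we assume that minimizers exist.

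The Deep Feature estimator $\widehat\mu_{\mathrm{DF}}=\widehat C\psi_{\widehat\theta}$ minimizes
$$
\|C\psi_\theta-\widehat\xi\|_n^2+\lambda_1\|C\|_{\mathrm{HS}}^2
$$
over linear maps $C:\mathbb R^M\to\mathcal H$ and networks with $\sup_v\|\psi_\theta(v)\|\le B_{\mathcal F}$.

Given grid points $\widetilde y_1,\dots,\widetilde y_M$, the Neural-Kernel estimator $\widehat\mu_{\mathrm{NK}}$ minimizes $\|f-\widehat\xi\|_n^2$ over $f=\sum_j\psi_\theta(\cdot)_j\,\phi(\widetilde y_j)$ with $\sup_v\|f(v)\|\le B_{\mathcal F}$. We write $\Pi_M$ for the projection onto the span of the $\phi(\widetilde y_j)$.

## 6 Theoretical Analysis

### 6.1 Meta-Estimator

For $S\subset L^2(P_V;\mathcal H)$, the entropy number $e_k(S)$ is the infimum of the radii at which $2^{k-1}$ balls cover $S$. For symmetric $S$, $e_1(S)=\sup_{f\in S}\|f\|_2$. Define
$$
\begin{aligned}
\mathcal S_\delta(t)&=\{\Phi q:\ q\in\mathcal Q,\ \|q+\beta\|_m\le t\text{ for some }\beta\in\mathcal B(\delta)\},\\
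\mathcal E_n(\delta)&=\max_{1\le k\le n}e_k\big(\mathcal S_\delta(\sqrt{k/n})\big),\\
\Omega_n(\delta,\delta')&=\sup\{\|\Phi q\|_2:\ q\in\mathcal Q,\ \beta\in\mathcal B(\delta),\ \beta'\in\mathcal B(\delta'),\ \|q+\beta+\beta'\|_m\le n^{-1/2}\}.
\end{aligned}
$$
The set $\mathcal S_\delta(t)$ contains the changes of the CCME that a bias can mask up to a residual $t$. By convexity, $\mathcal S_\delta(ct)\subset c\,\mathcal S_\delta(t)$ for $c\ge1$.

Consider the following conditions, for all $\delta,\delta'\in\Delta$:

- **(C1)** $\Psi(\delta)\ge\mathcal E_n(\delta)^2$.
- **(C1′)** $\Psi(\delta)\ge\min\{\delta_\mu^2,\mathcal E_n(\delta)^2\}$.
- **(C2)** $\Psi(\delta)+\Psi(\delta')\ge\Omega_n(\delta,\delta')^2$.

In this subsection, constants depend only on $\varepsilon$ and $B$.

**Theorem 1 (Meta-Estimator's Rate).** *If $\Psi$ satisfies (C1) and (C2), then for every $\delta\in\Delta$ and $P\in\mathcal P(\delta)$,*
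$$
\mathbb E\|\widehat\mu_\Psi-\mu\|_2^2\le C\log n\,\Big(\Psi(\delta)+\frac1n\Big).
$$
*If $P_X$ is known and $\mathcal P(\delta)$ is replaced by $\mathcal P(\delta;P_X)$ throughout, then (C1′) and (C2) suffice.*

**Theorem 2 (Converse).** *Let Assumption 3 hold. For any estimator $\widehat\mu$, which may use $P_X$, put*
$$
R(\delta)=\sup_{P\in\mathcal P(\delta;P_X)}\mathbb E\|\widehat\mu-\mu\|_2^2 .
$$
*Then for all budgets $\delta,\delta'$,*
$$
R(\delta)\ge c\min\{\delta_\mu^2,\mathcal E_n(\delta)^2\},\qquad R(\delta)+R(\delta')+\frac1n\ge c\,\Omega_n(\delta,\delta')^2 .
$$

For known $P_X$, conditions (C1′) and (C2) are therefore necessary and sufficient, up to a factor $C\log n$ and an additive $1/n$. Knowing $P_V$ is enough on budgets with $\delta_\mu\gtrsim\mathcal E_n(\delta)$.

To compare with (1), write
$$
\epsilon_n=n^{-1/2}+\max_{k\le n}\min\{\sqrt{k/n},\,e_k(\Phi\mathcal Q)\}
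$$
for the usual entropy rate of regression over $\Phi\mathcal Q$.

**Corollary 1.**

(a) *Under Assumption 3, the minimax risk over $\mathcal P(\delta;P_X)$, for $\delta\in[1/n,n]^2$, lies between $c\min\{\delta_\mu^2,\mathcal E_n(\delta)^2\}$ and $C\log n\,(\min\{\delta_\mu^2,\mathcal E_n(\delta)^2\}+1/n)$.*

(b) *The rate $\Psi=C(\epsilon_n^2+\min\{\delta_\pi^2,\delta_\mu^2\})$ always satisfies (C1) and (C2).*

(c) *If $\|f\|_2\le K\|f\|_1$ on $\Phi\mathcal Q$ with $K\ge1$, then so does $\Psi=CK^2(\epsilon_n^2+\delta_\pi^2\delta_\mu^2)$.*

Part (b) recovers the form of (1). Part (c) gives the product rate under a condition on the model, with no moment condition on the nuisance errors.

### 6.2 Three Practical Estimators

The upper bounds below do not use Assumption 2. They use the smoothness model of [AP26].

**Assumption 4.** The sets $\mathcal V$ and $\mathcal Y$ are bounded Lipschitz domains, $\nu$ is uniform on $\mathcal Y$, and $V$ has a bounded density $p_V$. For an integer $r>d/2$, the integral $\int\|\mathfrak p^1(y|\cdot)\|_{W^{r,2}(\mathcal V)}^2\,\nu(dy)$ is at most a constant.

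Since $\Phi$ is a contraction, this implies $\|\mu\|_\Gamma\lesssim1$. Constants below do not depend on $n$ or $\delta$, and $\lesssim_{\log n}$ hides powers of $\log n$.

**Theorem 3 (Ridge Regression).** *Let Assumptions 1 and 4 hold, with $\inf p_V>0$ and $R_\Gamma\ge\|\mu\|_\Gamma$. If $P$ meets $\delta$, then*
$$
\mathbb E\|\widehat\mu_{\mathrm{RR}}-\mu\|_2^2\lesssim n^{-\gamma}+\min\{\delta_\pi^2,\ \delta_\mu^2,\ (\delta_\pi\delta_\mu)^{2\gamma}\}.\tag{4}
$$
*Conversely, let $\mathfrak p^\circ=1$, and let $\mathcal Q$ consist of all $q$ as in Section 2.2 with $\int\|q(\cdot,y)\|_{W^{r,2}}^2\,\nu(dy)\le1$. Suppose that Assumption 3 holds and $\phi$ is not $\nu$-a.e. constant. For $\delta\in(0,1]^2$ with $\delta_\mu^2\ge n^{-\gamma}$, every estimator has $R(\delta)$ at least a constant times the right-hand side of (4).*

**Theorem 4 (Neural Estimators).** *Let Assumptions 1 and 4 hold, and let $C_0$ and $B_{\mathcal F}$ be sufficiently large constants. For the Deep Feature estimator take $M=N$ and $\lambda_1=n^{-\gamma}$. For the Neural-Kernel estimator take any grid, however large, with $\|\mu-\Pi_M\mu\|_2^2\lesssim n^{-\gamma}$. If $P$ meets $\delta$, both estimators satisfy*
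$$
\mathbb E\|\widehat\mu-\mu\|_2^2\lesssim_{\log n}n^{-\gamma}+\min\{\delta_\pi^2,\delta_\mu^2\}.
$$

For a uniformly continuous kernel, every sufficiently fine grid qualifies.

**Discussion of the rates.** When $\delta_\pi=\delta_\mu=u$, Theorem 3 lowers the nuisance term of [AP26, Theorem 2] from $u^2$ to $u^{4\gamma}$. The rate $n^{-\gamma}$ is reached as soon as $\delta_\pi\delta_\mu\lesssim n^{-1/2}$. The converse shows that no estimator satisfies the bound $n^{-\gamma}+\delta_\pi^2\delta_\mu^2$ for all budgets in this model.

For the neural estimators, the table compares the exponents of the regression term. Here $\tau$ is the Sobolev order of $k_{\mathcal Y}$, with $\tau=\infty$ for the Gaussian kernel, and $d_y$ is the outcome dimension.

| Estimator | [AP26, Theorems 3 and 4] | Theorem 4 |
|---|---|---|
| Deep Feature | $(1/\gamma+3+2d_y/\tau)^{-1}$ | $\gamma$ |
| Neural-Kernel | $(1/\gamma+d_y/\tau)^{-1}$ | $\gamma$ |

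## 7 An Example

A model with one parameter shows why Theorem 1 cannot keep the form of (1). Let $X=(V,U)$ be uniform on $[0,1]^2$, let $\nu$ be uniform on $\{-1,1\}$, and let $k_{\mathcal Y}(y,y')=yy'$. Take $\varepsilon=1/4$, $B=2$, $\widehat\pi=1/2$ and $\widehat p_0=\mathfrak p^\circ=1$. For $0<a\le u<1$, let $h=1$ on $[0,u^2]$ and $h=a$ elsewhere. Put
$$
\mathcal Q=\{\theta h(v)y:|\theta|\le1\},\qquad\delta=(u,u).
$$

**Proposition 2.** *The following hold for large $n$.*

(a) ***Least squares is suboptimal.*** *If $u=a=n^{-1/4}$, the minimax risk at $\delta$ is $O(\log n/n)$. Least squares regression of $\widehat\xi$ over the model has worst-case risk $\gtrsim n^{-1/2}$.*

(b) ***Sampling error and nuisance error do not add.*** *If $u=n^{-1/3}$ and $a=n^{-1/2}$, the minimax risk at $\delta$ is $\gtrsim n^{-2/3}$. Yet it is $O(\log n/n)$ at the budget $(1/n,u)$, and the infinite-sample error $e_1(\mathcal S_\delta(0))^2$ is $O(1/n)$.*

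(c) ***There is no best rate.*** *If $u=n^{-1/4}$ and $a=n^{-3/8}$, the minimax risks at $\delta$ and at $\delta'=(a,1)$ are both $O(n^{-3/4}\log n)$. Yet every estimator has $R(\delta)+R(\delta')\gtrsim n^{-1/2}$.*

## 8 Conclusion

Two conditions describe the doubly robust rates available for the CCME: an entropy condition at each budget, and a two-point condition between budgets. In the Sobolev model, constrained ridge regression attains the minimax rate without knowing the budget.

Some limitations remain. Theorem 1 loses a logarithm and requires a known $P_V$ and bounded densities. Theorem 4 improves only the regression term of the neural estimators.

## A Related Work

Pseudo-outcome regression is analyzed for scalar outcomes in [Ken23, FS23], and for kernel embeddings in [AP26, MCS26]. Nie and Wager [NW21] used a sup-norm interpolation inequality to work with $L^2$ nuisance rates. The upper bound in Theorem 3 uses the same device.

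Minimax rates for conditional average effects with Hölder nuisance functions appear in [KBRW24, LN26]. Our formulation, in which only the errors of given nuisance estimates are constrained, is the structure-agnostic framework of [BKW23]. It was applied to average effects in [JS24] and to sparse vectors of effects in [KKO26]. The random signs in Proposition 1(b) follow [RTLV09, BKW23, JS24]. These works treat particular targets and classes, whereas Theorems 1 and 2 cover all symmetric convex models and all budgets together.

Entropy characterizations of minimax risk go back to Le Cam and Birgé; see [YB99, Ney22]. There the loss is comparable to the distance that governs testing. Here a bias can make two distant CCMEs indistinguishable, so those characterizations do not apply directly. The quantity $\Omega_n$ is an analogue of the between-class modulus that Cai and Low [CL05] use for linear functionals.

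Bounding a conditional mean by an entropy, as in Lemma 2, is a standard information-theoretic step; see [RZ16]. The Gaussian averaging in Lemma 3 is the classical device of Marcinkiewicz and Zygmund. Lemma 4 combines bit extraction, as in [BHLM19], with the multiplication networks of [Yar17].

## B Proof of the Identification Result (Proposition 1)

**Part (a).** Since $p_0\le B$, the choice of $\check p$ gives
$$
\|\Phi\check p(x)-\mu_0(x)\|\le2\|\widehat\mu_0(x)-\mu_0(x)\|+1/n .
$$
The $L^2$ error of $\Phi\check p$ is therefore at most $3\delta_\mu$. Define
$$
\beta_P(v,y)=\mathbb E\big[(1-\pi/\widehat\pi)(\check p(y|X)-p_0(y|X))\mid V=v\big],\qquad s(v)=\mathbb E[(\widehat\pi-\pi)^2\mid V=v].
$$
Then $\int\beta_P\,d\nu=0$ and $|\beta_P|\le(B/\varepsilon)\sqrt s$. By the Cauchy–Schwarz inequality,
$$
\|\Phi\beta_P(v)\|^2\le\varepsilon^{-2}s(v)\,\mathbb E[\|\Phi\check p-\mu_0\|^2\mid V=v].
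$$
Hence $\varepsilon\beta_P/(3B)\in\mathcal B(\delta)$.

The formula for the mean follows by conditioning on $X$ and using
$$
\frac\pi{\widehat\pi}p_0+\Big(1-\frac\pi{\widehat\pi}\Big)\check p=p_0+\Big(1-\frac\pi{\widehat\pi}\Big)(\check p-p_0).
$$
The second moment bound follows from $|\xi_w|\le\varepsilon^{-1}(|w(V,Y^1)|+|w(V,Y')|)$ and $p_0,\check p\le B$.

**Part (b).** Let $s$ be as in Definition 1. Split $[0,1]$ into $L$ equal intervals, with independent uniform signs $\sigma_1,\dots,\sigma_L$. Put $\sigma(x)=\sigma_l$ if $U(x)$ lies in the left half of interval $l$, and $\sigma(x)=-\sigma_l$ if it lies in the right half. For every choice of signs, $\mathbb E[\sigma(X)\mid V]=0$.

Let $P_\sigma$ have covariate law $P_X$, control outcome law $\nu$, and
$$
\pi_\sigma=\widehat\pi\,(1+\varepsilon\sigma\sqrt s),\qquad p_\sigma=\widehat p_0+c_0q+\frac{c_0}\varepsilon\,\frac{\sigma\beta}{\sqrt s}.
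$$
We have $|\pi_\sigma-\widehat\pi|\le\varepsilon\sqrt s$, which gives positivity and the budget $\delta_\pi$. We have $|p_\sigma-\widehat p_0|\le c_0B+c_0/\varepsilon\le1/2$, so $p_\sigma$ is a density bounded by $B$. Its embedding is within $(c_0+c_0/\varepsilon)\delta_\mu\le\delta_\mu$ of $\widehat\mu_0$ in $L^2$. Finally,
$$
\mathfrak p^1=\mathbb E[\widehat p_0\mid V]+c_0q\in\mathfrak p^\circ+\mathcal Q .
$$
Thus $P_\sigma\in\mathcal P(\delta;P_X)$, with CCME $\mu_\circ+c_0\Phi q$. Substituting into the formula for $b$ gives $b=c_0\Phi\beta$.

Averaged over one sign, $\pi_\sigma$ becomes $\widehat\pi$, and $\pi_\sigma p_\sigma$ becomes $\widehat\pi(\widehat p_0+c_0q+c_0\beta)$. So the mixture of the $P_\sigma^n$ agrees with $\bar P_{q+\beta}^{\,n}$ on the event that the $U(X_i)$ lie in distinct intervals. The complement has probability at most $n^2/L$ under both laws. Let $L\to\infty$. ∎

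## C Proof of the Upper Bound for the Meta-Estimator (Theorem 1)

### C.1 Notations and Setup

Let $I$ index the cells $[2^j,2^{j+1})\times[2^l,2^{l+1})$ that meet $\Delta$. Then $|I|\lesssim\log^2n$. In cell $i$, choose $\delta^i\in\Delta$ at which $\Psi$ is within $1/n$ of its infimum over the cell. Let $\mathcal P_i$ be the union of the $\mathcal P(\delta)$ over the budgets of $\Delta$ in the cell, so that $\mathcal P_i\subset\mathcal P(2\delta^i)$.

Put $c=\varepsilon/(24B)$. By Proposition 1(a) and (3), every $P\in\mathcal P_i$ satisfies
$$
c(\mathfrak p_P^1-\mathfrak p^\circ)\in\tfrac12\mathcal Q,\qquad c\beta_P\in\tfrac12\mathcal B(\delta^i).\tag{5}
$$

To form a *posterior pair* $(P,P')$, draw $P$ from a finitely supported prior, draw a sample $\mathbf O$ of reduced observations from $P$, and draw $P'$ from the posterior. Then $P,P'$ are i.i.d. given $\mathbf O$. In particular $(P',\mathbf O)$ has the law of $(P,\mathbf O)$, and the Bayes risk equals $\frac12\mathbb E\|\mu_P-\mu_{P'}\|_2^2$. We write
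$$
q=c(\mathfrak p_P^1-\mathfrak p_{P'}^1),\qquad g=q+c\beta_P-c\beta_{P'},
$$
and note that $\|g\|_m\le2$.

### C.2 Preliminary Lemmas

**Lemma 1.** *There is a universal constant $\kappa$ with the following property. For a posterior pair on $\bigcup_i\mathcal P_i$ based on $n'\ge n/3$ observations, every event $E$ of positive probability satisfies*
$$
\|\mathbb E[g\mid E]\|_m^2\le\frac{2\kappa}n\log\frac1{\mathbb P(E)}.\tag{6}
$$

*Proof.* Fix $\|w\|_m=1$ and an integer $1\le k\le n'$. Form $k$ blocks of at least $n'/(2k)$ observations, and let $\widehat t$ be a median of the block means of $\xi_w$. By Proposition 1(a) and Chebyshev's inequality, each block mean is within $4\varepsilon^{-1}\sqrt{2Bk/n'}$ of $\langle w,\mathfrak p_P^1+\beta_P\rangle_m$ with probability at least $3/4$. By Hoeffding's inequality, $\widehat t$ is within this distance with probability at least $1-e^{-k/8}$.

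The same statement holds for $P'$, with the same $\widehat t$. Therefore
$$
\mathbb P\big(|\langle w,g\rangle_m|>2\sqrt{k/n'}\big)\le2e^{-k/8}.
$$
This also holds for $k>n'$, because $\|g\|_m\le2$. Since $g$ is symmetric, these tail bounds give a universal $\kappa$ such that
$$
\mathbb Ee^{\langle w,g\rangle_m}\le e^{\kappa\|w\|_m^2/(2n)}\qquad\text{for all }w .
$$
Let $\bar g=\mathbb E[g\mid E]$. By Jensen's inequality, the left-hand side is at least $\mathbb P(E)e^{\langle w,\bar g\rangle_m}$. Take $w=n\bar g/\kappa$. ∎

**Lemma 2.** *Let $z=(q,\beta)$ be a random element of $\mathcal Q\times\mathcal B(\delta)$ with finitely many values. Suppose that $g=q+\beta$ satisfies $\|g\|_m\le2$ and (6). Then*
$$
\mathbb E\|\Phi q\|_2^2\le(4\kappa+3)^2(1+\log_2n)\,\mathcal E_n(\delta)^2 .
$$

*Proof.* We repeatedly quantize $\Phi q$ and replace $z$ by its conditional mean given the code. Each round roughly halves the code length. By (6) this shrinks $g$, so the next round takes place in a smaller set.

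Fix $\rho>\mathcal E_n(\delta)$. Let $j_*=\lfloor\log_2n\rfloor$, $t_j=\sqrt{2^j/n}$ and $z_{j_*+1}=z$. Write $z_j=(q_j,\beta_j)$ and $g_j=q_j+\beta_j$. Given $z_{j+1}$, put
$$
\lambda_j=1+\lfloor\|g_{j+1}\|_m/t_j\rfloor,\qquad\Lambda_j=(\mathbb E\lambda_j^2)^{1/2}.
$$
Then $\Phi q_{j+1}/\lambda_j\in\mathcal S_\delta(t_j)$.

For $j\ge1$, cover $\mathcal S_\delta(t_j)$ by $2^{2^j-1}$ balls of radius $\rho$. Let the code $\mathsf c_j$ consist of $\lambda_j$ and the index of the first ball containing $\Phi q_{j+1}/\lambda_j$. Set $z_j=\mathbb E[z_{j+1}\mid\mathsf c_j]$. By convexity, $z_j\in\mathcal Q\times\mathcal B(\delta)$. Each code is a function of the previous one, so $z_j=\mathbb E[z\mid\mathsf c_j]$.

The code determines $\Phi q_{j+1}$ to within $\lambda_j\rho$. Since conditional expectation is an orthogonal projection,
$$
\mathbb E\|\Phi q_{j+1}\|_2^2\le\mathbb E\|\Phi q_j\|_2^2+\Lambda_j^2\rho^2\qquad(j\ge1).
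$$
At the last level, $e_1(\mathcal S_\delta(t_0))<\rho$ gives $\mathbb E\|\Phi q_1\|_2^2\le\Lambda_0^2\rho^2$. Hence
$$
\mathbb E\|\Phi q\|_2^2\le\rho^2\sum_{j=0}^{j_*}\Lambda_j^2 .
$$

It remains to bound $\Lambda_j$. Comparison with the weights $2^{-l}$ shows that a positive integer random variable has Shannon entropy at most its mean. So $H(\mathsf c_j)\le\Lambda_j+2^j$. Averaging (6) over the values of $\mathsf c_j$ gives
$$
\mathbb E\|g_j\|_m^2\le\frac{2\kappa}n(\Lambda_j+2^j).
$$
Consequently, for $j\ge1$,
$$
\Lambda_{j-1}^2\le2+2\,\mathbb E\|g_j\|_m^2/t_{j-1}^2\le2+8\kappa+4\kappa\Lambda_j .
$$
Since $t_{j_*}>2^{-1/2}$, we have $\Lambda_{j_*}\le3$. Downward induction gives $\Lambda_j\le4\kappa+3$ for all $j$. Let $\rho\downarrow\mathcal E_n(\delta)$. ∎

### C.3 Proof of the Bound

**Step 1: Reduction to Bayes risks.** The law of $O$ has density at most $B^2$ with respect to $P_V\otimes(\nu+\delta_\star)\otimes\nu$. The rules of Section 4 form a closed, bounded, convex subset of the Hilbert-valued $L^2$ space over the $n$-th power of this measure. This set is weakly compact. Each risk is convex and norm-continuous in the rule, hence weakly lower semicontinuous. In particular, $\widehat\mu_\Psi$ exists.

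The minimax theorem [Fan53] gives $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and affine on a convex set in its second. Apply it to the prior average of
$$
\mathbb E_P\|T-\mu_P\|_2^2-C\log n\,(\Psi(\delta^i)+1/n).
$$
It then suffices to show that every finitely supported prior on the pairs $(P,i)$, $P\in\mathcal P_i$, has
$$
\text{Bayes risk}\lesssim\log n\;\mathbb E\Psi(\delta^i)+1/n.\tag{7}
$$
Split the sample into parts $\mathbf O_1,\mathbf O_2$, each of size at least $n/3$.

**Step 2: The error within a cell.** Let $\bar\mu_i=\mathbb E[\mu_P\mid\mathbf O_1,i]$. Form a posterior pair from the prior conditioned on $i$ and the sample $\mathbf O_1$. By (5), $(q,\,c\beta_P-c\beta_{P'})\in\mathcal Q\times\mathcal B(\delta^i)$. Lemmas 1 and 2 and (C1) give
$$
\mathbb E[\|\mu_P-\bar\mu_i\|_2^2\mid i]\lesssim\log n\;\mathcal E_n(\delta^i)^2\le\log n\;\Psi(\delta^i).\tag{8}
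$$
If $P_X$ is fixed, all $\mu_P$ with $P\in\mathcal P_i$ lie within $2\delta^i_\mu$ of the single function $\mathbb E[\widehat\mu_0(X)\mid V]$. The left-hand side is then also at most $4(\delta_\mu^i)^2$, so (C1′) suffices.

**Step 3: The error between cells.** Now form a posterior pair $(P,i),(P',i')$ from the whole prior and the whole sample. Let $\bar q$ and $\bar g$ be the conditional means of $q$ and $g$ given $(\mathbf O_1,i,i')$. The function $c(\bar\mu_i-\bar\mu_{i'})$ depends only on these variables. Therefore
$$
\begin{aligned}
\mathbb E\|\Phi q\|_2^2&\le\mathbb E\|\Phi\bar q\|_2^2+\mathbb E\|\Phi q-c(\bar\mu_i-\bar\mu_{i'})\|_2^2\\
&\le\mathbb E\|\Phi\bar q\|_2^2+4c^2\,\mathbb E\|\mu_P-\bar\mu_i\|_2^2 .
\end{aligned}\tag{9}
$$
By (5) and convexity, $\bar q\in\mathcal Q$ and $\bar g-\bar q\in\mathcal B(\delta^i)+\mathcal B(\delta^{i'})$. Dividing by $\max\{1,\sqrt n\|\bar g\|_m\}$ in the definition of $\Omega_n$ yields
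$$
\|\Phi\bar q\|_2^2\le\max\{1,n\|\bar g\|_m^2\}\,\Omega_n(\delta^i,\delta^{i'})^2 .
$$

Given $\mathbf O_1$, our pair is a posterior pair for the updated prior and the sample $\mathbf O_2$. Lemma 1 thus gives $n\|\bar g\|_m^2\le2\kappa\log(1/p)$, where $p$ is the conditional probability of the realized $(i,i')$ given $\mathbf O_1$. The event $p\le1/(n|I|^2)$ has probability at most $1/n$, and $\|\Phi\bar q\|_2\le1$ always. By (C2),
$$
\mathbb E\|\Phi\bar q\|_2^2\lesssim\log n\;\mathbb E[\Psi(\delta^i)+\Psi(\delta^{i'})]+1/n .
$$
The indices $i$ and $i'$ have the same law. Together with (8) and (9), this proves (7). ∎

## D Proof of the Lower Bound (Theorem 2)

**Step 1: A testing bound.** For $(q,\beta)$ as in Proposition 1(b), truncating the loss and passing to the limit gives
$$
\mathbb E_{\bar P_{q+\beta}^{\,n}}\|\widehat\mu-\mu_\circ-c_0\Phi q\|_2^2\le R(\delta).\tag{10}
$$
The treated densities of these laws are at least $1/4$, so
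$$
\chi^2(\bar P_g,\bar P_{g'})\le4c_0^2\|g-g'\|_m^2\le\|g-g'\|_m^2/8 .
$$

Take $L\ge2^{k/3}$ such pairs, with $k\ge1$, and put $g_j=q_j+\beta_j$. Suppose that $\|g_j-g_0\|_m^2\le k/n$ for all $j$, where $g_0$ is $0$ or $g_1$. For disjoint events $E_j$, two applications of the Cauchy–Schwarz inequality give
$$
\frac1L\sum_j\bar P_{g_j}^{\,n}(E_j)\le\frac1L\sum_j\sqrt{e^{k/8}\,\bar P_{g_0}^{\,n}(E_j)}\le\sqrt{e^{k/8}/L}\le0.95 .
$$
If the $\Phi q_j$ are $u$-separated, let $E_j$ be the event that $\widehat\mu$ is at distance less than $c_0u/2$ from the $j$-th target. It follows that one of the risks in (10) is at least $c_0^2u^2/80$.

**Step 2: One budget.** Suppose that $\mathcal E=\mathcal E_n(\delta)>0$, and let $k$ attain the maximum defining it. Put $k'=\lceil k/2\rceil$ and $S=\mathcal S_\delta(\sqrt{k/n})$.

Since $S\subset\sqrt2\,\mathcal S_\delta(\sqrt{k'/n})$, the set $S$ is covered by $2^{k'-1}$ balls of radius $2\mathcal E$. Since $e_k(S)=\mathcal E$, it contains more than $2^{k-1}$ points that are $\mathcal E/2$-separated. One ball thus contains $L>2^{\lfloor k/2\rfloor}$ of these points, and so $L\ge2^{k/3}$.

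Let $z_j=(q_j,\beta_j)$ represent them. Replace $z_j$ by $\alpha(z_j-z_1)/2$, where $\alpha=\min\{1,\delta_\mu/(2\mathcal E)\}$. The new pairs lie in $\mathcal Q\times\mathcal B(\delta)$ and satisfy $\|g_j\|_m^2\le k/n$ and $\|\Phi q_j\|_2\le\delta_\mu$. The new $\Phi q_j$ are separated by $\min\{\mathcal E,\delta_\mu\}/8$. Step 1 gives the first inequality.

**Step 3: Two budgets.** Assume without loss of generality that $\delta_\mu\ge\delta_\mu'$. By (3), $\Omega_n(\delta,\delta')\le n^{-1/2}+2\delta_\mu$. If $\delta_\mu\le n^{-1/2}$, the second inequality follows at once.

Otherwise, take any triple $(q,\beta,\beta')$ in the definition of $\Omega_n$. Then $\|\Phi q\|_2\le3\delta_\mu$. Apply Step 1 with $k=1$ to the pair $(q/3,\beta/3)$ at budget $\delta$ and the pair $(0,-\beta'/3)$ at budget $\delta'$. This gives $R(\delta)+R(\delta')\gtrsim\|\Phi q\|_2^2$. Take the supremum. ∎

## E Proof of the Bounds for the Ridge Regression Estimator (Theorem 3)

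### E.1 The Upper Bound

Put $\lambda=n^{-\gamma}$ and $\vartheta=d/(2r)$, so that $\gamma(1+\vartheta)=1$. Let $\|f\|_\lambda^2=\|f\|_2^2+\lambda\|f\|_\Gamma^2$. We use two known facts. Both extend from scalar to $\mathcal H$-valued functions by summing over an orthonormal basis.

- The Gagliardo–Nirenberg inequality [AF03, Chapter 5] gives $\|f\|_\infty\lesssim\|f\|_2^{1-\vartheta}\|f\|_\Gamma^{\vartheta}\le\lambda^{-\vartheta/2}\|f\|_\lambda$.
- Outside an event of probability $O(1/n)$, all $f$ satisfy $\big|\|f\|_n^2-\|f\|_2^2\big|\le\frac23\|f\|_\lambda^2$. This is Step 5 in the proof of [AP26, Theorem 2] with $\tau=r$, which rests on [FS20, Lemma 17].

Let $h=\widehat\mu_{\mathrm{RR}}-\mu$, so that $\|h\|_\Gamma\le2R_\Gamma$. The exceptional event contributes $O(1/n)$ to the risk. Let $\zeta=\widehat\xi-\mu-b$, which is bounded and centered given $V$. On the good event, comparing the objective at $\widehat\mu_{\mathrm{RR}}$ and at $\mu$ gives
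$$
\tfrac13\|h\|_\lambda^2\le\|h\|_n^2+\lambda\|h\|_\Gamma^2\le2\langle h,\zeta\rangle_n+2\langle h,b\rangle_n+5\lambda R_\Gamma^2 .
$$

Let $\Xi$ be the norm of $f\mapsto\langle f,\zeta\rangle_n$ with respect to the Hilbert norm $\|\cdot\|_\lambda$. This functional is an average of $n$ independent centered functionals of norm $O(\lambda^{-\vartheta/2})$. Hence $\mathbb E\,\Xi^2\lesssim\lambda^{-\vartheta}/n=\lambda$.

The bias term has two bounds:
$$
\langle h,b\rangle_n\lesssim\|h\|_\lambda\|b\|_n,\qquad\langle h,b\rangle_n\le\|h\|_\infty\,\mathbb E_n\|b\|\lesssim\|h\|_\lambda^{1-\vartheta}\,\mathbb E_n\|b\| .
$$
Young's inequality now gives
$$
\|h\|_2^2\lesssim\lambda+\Xi^2+\min\{\|b\|_n^2,\ (\mathbb E_n\|b\|)^{2\gamma}\}.
$$
By Jensen's inequality,
$$
\mathbb E(\mathbb E_n\|b\|)^{2\gamma}\le(\|b\|_1^2+\|b\|_2^2/n)^\gamma\lesssim\|b\|_1^{2\gamma}+n^{-\gamma}.
$$
Combining this with (2) proves (4).

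### E.2 The Lower Bound

Let $\omega=\min\{\delta_\pi,\delta_\mu,(\delta_\pi\delta_\mu)^\gamma\}$. By Theorem 2, it suffices to show that $\mathcal E_n(\delta)\gtrsim\omega$ and $\mathcal E_n(\delta)\gtrsim n^{-\gamma/2}$.

Choose a unit vector $a\in\mathcal H$ for which $\chi(y)=\frac12\langle\phi(y)-\int\phi\,d\nu,\,a\rangle$ is not a.e. zero. Then $|\chi|\le1$, $\int\chi\,d\nu=0$ and $\langle\Phi\chi,a\rangle=2\int\chi^2d\nu>0$. We use functions $q=f(v)\chi(y)$, for which $\|\Phi q\|_2\asymp\|f\|_2$.

**One masked bump.** Let $f$ be a smooth bump of height $c\ell^{r-d/2}$ on a ball $D\subset\mathcal V$ of radius $\ell\asymp\omega^{1/r}$. For small $c$ we have $q\in\mathcal Q$. Moreover, $\|f\|_2\asymp c\,\omega$ and $P_V(D)\asymp\omega^{d/r}$.

Let $s=\min\{1,\delta_\pi^2/P_V(D)\}\mathbf 1_D$, so that $\mathbb Es\le\delta_\pi^2$. Since $f^2\lesssim c^2\min\{1,\omega^2/P_V(D)\}$, we have $q^2\le s$ for small $c$. Since $2+d/r=2/\gamma$,
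$$
\mathbb E[f^2/s]\lesssim c^2\max\{\omega^2,\ \omega^{2/\gamma}/\delta_\pi^2\}\le c^2\delta_\mu^2 .
$$
Thus $-q\in\mathcal B(\delta)$ for small $c$. So $\Phi q\in\mathcal S_\delta(0)$ and $\mathcal E_n(\delta)\gtrsim\omega$.

**Many small bumps.** Let $k=\lceil n^{1-\gamma}\rceil$. Place $8k$ disjoint bumps of radius $\asymp k^{-1/d}$ and height $ck^{-r/d}$ in $\mathcal V$. Every partial sum gives $q\in\mathcal Q$ with $\|q\|_m\le k^{-r/d}\le\sqrt{k/n}$. By the Varshamov–Gilbert bound, there are $2^k$ partial sums that differ pairwise in at least $k$ bumps. Hence
$$
e_k\big(\mathcal S_\delta(\sqrt{k/n})\big)\gtrsim k^{-r/d}\asymp n^{-\gamma/2}.\qquad∎
$$

## F Proof of the Upper Bound for the Neural Estimators (Theorem 4)

### F.1 Notations and Setup

Let $\mathcal U$ be the class of differences of two scalar-output networks with the hidden layers of Section 5.2. It is closed under scalar multiplication. ReLU networks with $W$ parameters and $L$ layers have pseudo-dimension $O(WL\log W)$ [BHLM19]. So $\mathcal U$ has pseudo-dimension $D\lesssim_{\log n}n^{1-\gamma}$.

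Let $\mathcal G$ be the class of bounded maps $h:\mathcal V\to\mathcal H$ with finite-dimensional range such that $\langle h(\cdot),a\rangle\in\mathcal U$ for all $a\in\mathcal H$. As before, $\zeta=\widehat\xi-\mu-b$.

### F.2 Preliminary Lemmas

The first lemma shows that the number of outputs has no statistical cost.

**Lemma 3.**

(a) *The variable $\Xi=\sup\{|\langle h,\zeta\rangle_n|:h\in\mathcal G,\ \|h\|_n\le1\}$ satisfies $\mathbb E\,\Xi^2\lesssim D\log^2n/n$.*

(b) *With probability at least $1-n^{-2}$, all $h\in\mathcal G$ satisfy $\|h\|_2^2\lesssim\|h\|_n^2+\|h\|_\infty^2D\log n/n$.*

*Proof.* (a) By symmetrization given the $V_i$, we may replace $\zeta_i$ by $2\sigma_i\zeta_i$, with independent uniform signs $\sigma_i$. Condition on the data, and let $G$ be a standard Gaussian vector in the span of the $\zeta_i$. Define
$$
\Xi_G=\sup_{u\in\mathcal U,\ \|u\|_n\le1}\Big|\frac1n\sum_i\sigma_iu(V_i)\langle\zeta_i,G\rangle\Big| .
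$$
We have $\langle h(V_i),\zeta_i\rangle=\mathbb E_G\langle h(V_i),G\rangle\langle\zeta_i,G\rangle$, and $\langle h,G\rangle\in\mathcal U$. Therefore
$$
\Big|\frac1n\sum_i\sigma_i\langle h(V_i),\zeta_i\rangle\Big|\le\mathbb E_G\big[\|\langle h,G\rangle\|_n\,\Xi_G\big]\le\|h\|_n\,(\mathbb E_G\Xi_G^2)^{1/2}.
$$
The vectors $(u(V_i))_i$ in the supremum lie in $[-\sqrt n,\sqrt n]^n$. They have a $1/n$-net in the maximum norm of log-cardinality $O(D\log n)$ [AB99, Theorem 12.2]. Hoeffding's inequality and a union bound give
$$
\mathbb E_\sigma\Xi_G^2\lesssim\max_i\langle\zeta_i,G\rangle^2\,D\log n/n .
$$
Finally, $\mathbb E_G\max_i\langle\zeta_i,G\rangle^2\lesssim\log n$.

(b) The class $\{\min(u^2,1):u\in\mathcal U\}$ has empirical log-covering numbers $O(D\log n)$ at scale $1/n$. The relative deviation inequality [Hau92] therefore gives, with probability at least $1-n^{-2}$,
$$
\mathbb E\min(u^2,1)\le2\,\mathbb E_n\min(u^2,1)+CD\log n/n\qquad\text{for all }u\in\mathcal U.
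$$
Normalize $\|h\|_\infty=1$ and take $u=\langle h,G\rangle$, with $G$ standard Gaussian in the span of the range of $h$. Average over $G$, using
$$
c\|x\|^2\le\mathbb E_G\min(\langle x,G\rangle^2,1)\le\|x\|^2\qquad\text{for }\|x\|\le1.\qquad∎
$$

**Lemma 4.** *Let $F(v)=\mathfrak p^1(\cdot|v)\in L^2(\nu)$. There are hidden layers as in Section 5.2, with last-layer units $\varphi_1,\dots,\varphi_N$, and $a_1,\dots,a_N\in L^2(\nu)$, such that $F_*=\sum_la_l\varphi_l$ satisfies*
$$
\sup_v\|F_*(v)\|_{L^2(\nu)}\lesssim1,\qquad\mathbb E\|F_*(V)-F(V)\|_{L^2(\nu)}^2\lesssim n^{-\gamma}.
$$

*Proof.* Rescale so that $\mathcal V\subset[0,1]^d$. Apply Stein's extension operator to each coordinate of $F$ in an orthonormal basis. The extension has bounded $W^{r,2}$ norm on the cube, and is bounded because $r>d/2$.

Divide the cube into $K^d$ equal cells, where $K=2^\ell$ and $K^d\asymp n^{1-\gamma}$. On cell $j$, let $\sum_{|\alpha|<r}a_{j\alpha}u^\alpha$ be the $L^2$ projection of $F$ onto polynomials, in the local coordinate $u\in[0,1]^d$. The coefficients are bounded because $F$ is. By the Bramble–Hilbert lemma, summed over cells and coordinates, the total squared error is $O(K^{-2r})=O(n^{-\gamma})$.

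For each coordinate $x_0$ of $v$, the narrow layers compute
$$
\mathsf b_t=\min\{1,(x_{t-1}-\tfrac12)_+/\rho\},\qquad x_t=2x_{t-1}-\mathsf b_t,\qquad t=1,\dots,\ell,
$$
where $\rho=n^{-2}$. All these values lie in $[0,1]$. Outside a set of measure at most $d\ell\rho$, the vector $\mathsf b$ is the binary code $\mathsf b^j$ of the cell containing $v$, and the values $x_\ell$ form $u$.

The layers then compute $[0,1]$-valued approximations $\widetilde u_\alpha$ of the monomials, with error at most $1/n$. This takes size and depth $O(\log n)$ [Yar17]. Nonnegative values can be carried through ReLU layers unchanged, so the computation fits when $C_0$ is large.

The wide layer computes
$$
\varphi_{j\alpha}=\big(\widetilde u_\alpha-2\|\mathsf b-\mathsf b^j\|_{\ell^1}\big)_+ ,
$$
and unused units are set to zero. The argument is affine in $\mathsf b\in[0,1]^{d\ell}$, so each $\varphi_{j\alpha}$ is a single ReLU unit.

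At any $v$, at most one code is at distance less than $1/2$ from $\mathsf b$. Hence $F_*=\sum a_{j\alpha}\varphi_{j\alpha}$ is bounded. Outside the exceptional set, it is within $O(1/n)$ of the piecewise polynomial. Since $p_V$ is bounded, the claim follows. ∎

### F.3 Proof of the Bound

**Deep Feature estimator.** Let $\iota:\mathbb R^N\to L^2(\nu)$ be an isometry whose range contains all $a_l$. The network $\psi_*=\iota^*F_*$ is feasible when $B_{\mathcal F}$ is large. Put $C_*=\Phi\iota$. Then
$$
\|C_*\|_{\mathrm{HS}}^2\le\int k_{\mathcal Y}(y,y)\,\nu(dy)\le1,
$$
and $f_*=C_*\psi_*=\Phi F_*$ satisfies $\|f_*-\mu\|_2^2\lesssim n^{-\gamma}$.

The difference $h=\widehat\mu_{\mathrm{DF}}-f_*$ belongs to $\mathcal G$. Comparing objectives gives
$$
\|h\|_n^2+\lambda_1\|\widehat C\|_{\mathrm{HS}}^2\le2\|h\|_n\big(\|\mu+b-f_*\|_n+\Xi\big)+\lambda_1 .
$$
By Lemma 3(a),
$$
\mathbb E\big[\|h\|_n^2+\lambda_1\|\widehat C\|_{\mathrm{HS}}^2\big]\lesssim_{\log n}n^{-\gamma}+\|b\|_2^2.\tag{11}
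$$
We have $\|h\|_\infty^2\lesssim1+\|\widehat C\|_{\mathrm{HS}}^2$ and $D/n\lesssim_{\log n}\lambda_1$. On the event of Lemma 3(b), it follows that
$$
\|h\|_2^2\lesssim_{\log n}\|h\|_n^2+\lambda_1\|\widehat C\|_{\mathrm{HS}}^2+\lambda_1 .
$$
Comparison with $C=0$ gives $\|\widehat C\|_{\mathrm{HS}}^2\lesssim n$, so the complementary event contributes $O(1/n)$. Now (11) and (2) give the claim.

**Neural-Kernel estimator.** The function $f_*=\Pi_M\Phi F_*$ is feasible and satisfies $\|f_*-\mu\|_2^2\lesssim n^{-\gamma}$. The difference $h=\widehat\mu_{\mathrm{NK}}-f_*$ belongs to $\mathcal G$ and is bounded by $2B_{\mathcal F}$. The same argument applies with the penalty terms removed. ∎

## G Miscellaneous Proofs

**Proof of Corollary 1.** For (a), take $\Delta=\{\delta\}$. Halving a triple in the definition of $\Omega_n$ gives $\Omega_n(\delta,\delta)\le2\mathcal E_n(\delta)$, and (3) gives $\Omega_n(\delta,\delta)\le n^{-1/2}+2\delta_\mu$. So $\Psi=C(\min\{\delta_\mu^2,\mathcal E_n(\delta)^2\}+1/n)$ satisfies (C1′) and (C2). Apply Theorems 1 and 2.

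For (b) and (c), note that (3) gives, for $f\in\mathcal S_\delta(t)$,
$$
\|f\|_2\le t+\min\{\delta_\pi,\delta_\mu\},\qquad\|f\|_1\le t+\delta_\pi\delta_\mu.\tag{12}
$$
Since $e_k(\mathcal S_\delta(t))\le\min\{e_1(\mathcal S_\delta(t)),e_k(\Phi\mathcal Q)\}$, condition (C1) follows in both cases. The same inequalities with two bias terms give (C2). ∎

**Proof of Proposition 2.** Each $\mathcal S_\delta(t)$ is a segment, so $e_k=2^{1-k}e_1$. Since $2^{1-k}\sqrt k\le1$, we have $\mathcal E_n(\delta)=e_1(\mathcal S_\delta(n^{-1/2}))$ at every budget. Also $u\le\|h\|_2\le\sqrt2u$ and $\|h\|_1\ge a$.

The function $\beta_1=y\mathbf 1\{v\le u^2\}$ lies in $\mathcal B(u,u)$, with $s=\mathbf 1\{v\le u^2\}$. The function $\beta_2=ay\mathbf 1\{v>u^2\}$ lies in $\mathcal B(a,1)$, with $s=a^2$. Masking with $-\theta\beta_1$ gives the lower bound, and (12) gives the upper bound, in
$$
u\min\{1,t/a\}\le e_1(\mathcal S_{(u,u)}(t))\le\sqrt2\,u\,(t+u^2)/a .
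$$
Together with (12) and Corollary 1(a), this proves part (b) and the minimax bounds in (a) and (c).

Since $h(v)y=\beta_1+\beta_2$, we have $\Omega_n(\delta,\delta')\ge u$. Theorem 2 then completes (c).

For least squares in (a), take a law from Proposition 1(b) with $q=0$ and $\beta=\beta_1$. Then $\mu=0$, $\mathbb E[h\widehat\xi]=c_0u^2$ and $u^2\le\mathbb Eh^2\le2u^2$. Both empirical means have variance $O(u^2/n)=o(u^4)$. By Chebyshev's inequality, the fitted coefficient exceeds $c_0/3$ with probability tending to one. The risk is therefore $\gtrsim u^2=n^{-1/2}$. ∎
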